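\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bard}{\bar{d}}
\newcommand{\HB}{H_{\sf B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Nonadaptive Boolean Queries for Binary Classification:\\ How Many Queries Does an Error Save?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ independent fair bits must be recovered, with at most $\delta k$ errors, from noiseless answers to $n$ nonadaptive queries. A query is any Boolean function of at most $D$ of the bits, and it involves at most $\bard$ bits on average. For parity queries, Chung, Lee, Kim and Hero found the sample complexity up to a constant factor. We find it for arbitrary queries, including the second-order term. If $\delta\to0$ and $\delta k\ge(\log k)^2$, then the least $n$ that gives recovery with high probability is
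\[
k-(1+o(1))\,\delta k\,\log_2\min\Big\{D\log(1/\delta),\ \sqrt{\bard/\delta},\ 1/\delta\Big\}.
\]
For every fixed $\epsilon>0$, this holds in two settings: when all queries are answered, $\bard\ge1+\epsilon$ and $D\ge3$; and when the answered queries are i.i.d., $\bard\ge(1+\epsilon)\log(1/\delta)$ and $D\ge24\log(1/\delta)$. Thus, in these ranges, queries of logarithmic average size and unrestricted maximum size gain asymptotically one half of the entropy term in Fano's bound. When all queries are answered, queries of size three save $(1+o(1))\log_2\log(1/\delta)$ queries per error, whereas parity queries save at most two. The lower bound rests on a switching lemma.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how to learn $k$ unknown labels $x_1,\dots,x_k\in\{0,1\}$ from yes/no questions that each concern only a few of the labels. In crowdsourced classification, the labels are attributes of objects, and a worker is shown a small set of objects. In data compression, the answers are the compressed bits, and each must be computed from a small part of the source. In both cases it is often acceptable to get a small fraction $\delta$ of the labels wrong, and one hopes to ask fewer questions in return.

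Chung, Lee, Kim and Hero~\cite{CLKH} studied this problem for parity queries. They let the answered queries be independent and identically distributed (i.i.d.), which models workers who skip questions at random, and they called the average query size $\bard$ the query difficulty. For $\delta=o(1)$ they showed that the sample complexity has order $\max\{k,k\log(1/\delta)/\bard\}$. Their converse has two terms. One comes from labels that appear in no query. The other is Fano's bound, which is essentially $k(1-\HB(\delta))$ with $\HB$ the binary entropy. Once $\bard$ exceeds $(1+\epsilon)\log(1/\delta)$, Fano's bound is the larger term, and their results no longer depend on $\bard$.

Fano's bound allows each of the $\delta k$ errors to save about $\log_2(1/\delta)$ queries. Parity queries save at most two. This leaves two questions: (1) how much of the saving allowed by Fano's bound can be obtained by any queries of a given difficulty, and (2) can this saving be kept when the designer does not control which queries are answered? We answer both for $\delta\to0$. The trade-off between difficulty and sample complexity turns out to continue far beyond $\bard=\log(1/\delta)$. It ends only at $\bard=\delta^{-1+o(1)}$.

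\subsection{Main Contributions}

Throughout, the labels are uniformly distributed, the answers are noiseless, and the queries are chosen before any answer is seen. Let $D$ bound the size of every query, let $\bard\ge1$ bound the average size, and put
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{D\log(1/\delta),\ \sqrt{\bard/\delta},\ 1/\delta\Big\}.
\end{equation}

Our first result (Theorem~\ref{thm:nec}) is a lower bound for arbitrary Boolean queries. If $\delta\to0$ and $\delta\ge1/k$, then every design whose success probability stays away from zero has
\begin{equation}\label{eq:intro}
n\ge k-(1+o(1))\,\delta k\log_2\Lambda .
\end{equation}
The third term in~\eqref{eq:Lambda} is Fano's bound. The other two are the contribution of this paper.

Our second result is that~\eqref{eq:intro} is attained when $\delta k\ge(\log k)^2$. If every query is answered, it is attained for all $\bard\ge1+\epsilon$ and $D\ge3$ (Theorem~\ref{thm:fixed}). With i.i.d.\ queries, it is attained for all $\bard\ge(1+\epsilon)\log(1/\delta)$ and $D\ge24\log(1/\delta)$ (Theorem~\ref{thm:iid}).

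Two special cases show what the formula says. Take i.i.d.\ queries with $\bard=(1+\epsilon)\log(1/\delta)$ and no limit on the maximum size. Then the sample complexity is
\[
k\Big(1-\big(\tfrac12+o(1)\big)\HB(\delta)\Big),
\]
halfway between Fano's bound and what parity queries can do. Next, suppose that every query is answered and that $D\ge3$ is a constant. Then the optimal saving per error is $(1+o(1))\log_2\log(1/\delta)$. This is unbounded, although the saving per error is bounded for $D=2$ and for block codes of bounded length.

\subsection{Related Works}

\subsubsection{Parity Queries and Rateless Codes}
The i.i.d.\ model of~\cite{CLKH} comes from LT and Raptor codes~\cite{Luby,Raptor}. Kim and Chung~\cite{KC} later found the sharp threshold for exact recovery from noisy random parity queries of bounded degree. Pang, Mahdavifar and Pradhan~\cite{PMP} handled unanswered queries by applying a sparse erasure code to the output of a sparse linear compressor. We use the same concatenation in Theorem~\ref{thm:iid}, with a nonlinear compressor. Nonlinearity is needed because, by a theorem of Ancheta (see~\cite{Massey}), a linear encoder for fair bits does no better than leaving some bits out.

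\subsubsection{Locally Encodable Source Coding}
When all queries are answered, a design is a lossy source code with a local encoder. Montanari and Mossel~\cite{MM} studied nonlinear sparse encoders for lossless compression. The closest earlier work on the lossy problem is by Mazumdar and Pal~\cite{MP}. They showed that AND queries can outperform parity queries. They also proved a converse for bounded maximum degree, whose improvement on the rate--distortion bound is exponentially small in the degree. The standard way to make an encoder local is to encode short blocks separately~\cite{MCW}, and the use of Hamming codes as block quantizers goes back to Shannon~\cite{Shannon}. We know of no earlier converse for general local encoders that changes the coefficient of $\delta\log(1/\delta)$, and of no earlier encoder of constant locality with an unbounded saving per error.

\subsubsection{Switching Lemmas and Randomized Encodings}
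Our proofs adapt three known ideas. Lemma~\ref{lem:switch} is a variant of H{\aa}stad's switching lemma~\cite{Hastad}, and we prove it by Razborov's encoding method~\cite{Razborov}. Hiding the error set inside a random set is the planting step of work on sunflowers and spread measures~\cite{ALWZ,FKNP,MNSZ}. Splitting a long sum into short queries by a chain of masks is taken from the randomized encodings of Applebaum, Ishai and Kushilevitz~\cite{AIK}. In our setting the masks are themselves unknown labels, and they must be recovered too.

\subsection{Paper Organization}
Section~\ref{sec:model} defines the two response models. Section~\ref{sec:main} states the necessary and the sufficient conditions, and Section~\ref{sec:proof} proves them. Two lemmas are proved in the Appendices. Section~\ref{sec:con} lists some remaining questions.

\subsection{Notations}
We write $[k]=\{1,\dots,k\}$ and identify a subset of $[k]$ with its indicator vector. Addition modulo two is $\oplus$, so $x\oplus u$ is $x$ with the coordinates in $u$ flipped, and $|u|$ is the weight of $u$. The natural logarithm is $\log$. Entropies, including $\HB$, are in bits. Asymptotic notation refers to $k\to\infty$, and $\delta$, $\bard$ and $D$ may depend on $k$. We abbreviate
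\[
\ell=\log(1/\delta).
\]
We often use the bound $\sum_{i\le w}\binom{k}{i}\le(ek/w)^w$ for $1\le w\le k$.

\section{Model: Boolean Queries for Binary Classification}\label{sec:model}

The label vector $\bx$ is uniform on $\{0,1\}^k$. A \emph{query} is a function $f_j:\{0,1\}^k\to\{0,1\}$ that depends only on the coordinates in a set $S_j$. Its \emph{degree} is $|S_j|$; constant queries, of degree zero, are allowed. A \emph{design} is a list $f=(f_1,\dots,f_n)$ of queries. It may be random, but it is independent of $\bx$. Its \emph{difficulty} is $\frac1n\E\sum_j|S_j|$. We call it a \emph{$(\bard,D)$-design} if its difficulty is at most $\bard$ and every degree is always at most the integer $D$.

The decoder knows the design, including the randomness used to generate it. It receives $\by=f(\bx)$ and returns an estimate $\hat\bx(\by)$. The error probability is
\[
P_e=\Pr\big(|\bx\oplus\hat\bx(\by)|>\delta k\big).
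\]
As in~\cite{CLKH}, \emph{almost exact recovery} means that $P_e\to0$ with $\delta=o(1)$. We consider two response models.
\begin{itemize}
\item \emph{All queries answered.} Any design may be used.
\item \emph{I.i.d.\ queries.} The answered queries $f_1,\dots,f_n$ are independent samples from a distribution chosen by the designer. This is the response model of~\cite{CLKH}, without the restriction to parities of uniformly chosen subsets.
\end{itemize}
A lower bound in the first model also holds in the second. We call $k-n$ the \emph{saving} of a design.

\section{Main Results}\label{sec:main}

\subsection{Necessary Conditions}

We begin with the designs that save only a bounded number of queries per error. The \emph{graph} of a design is the bipartite graph that joins query $j$ to the variables in $S_j$.

\begin{proposition}\label{prop:base}
{\it Let $\delta\ge1/k$ and $P_e<1/2$.
\begin{enumerate}
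\item If all queries are parities, then $k-n\le2\delta k$.
\item Let $c\ge1$. If every connected component of the graph has at most $c$ more variables than queries, then $k-n\le8c\,\delta k$.
\end{enumerate}}
\end{proposition}
The proof is in Section~\ref{sec:pf0}. The first part is Ancheta's bound. The second applies with $c=1$ when $D\le2$, and with $c=b$ when blocks of length $b$ are encoded separately.

Our main lower bound puts no restriction on the form of the queries.

\begin{theorem}\label{thm:nec}
{\it Let $\delta\to0$, $\delta\ge1/k$ and $\bard,D\ge1$. If a sequence of $(\bard,D)$-designs has $\limsup P_e<1$, then
\[
n\ge k-(1+o(1))\,\delta k\log_2\Lambda,
\]
where $\Lambda$ is defined in~\eqref{eq:Lambda}.}
\end{theorem}

It follows from an inequality that holds for every $k$.

\begin{proposition}\label{prop:finite}
{\it Let $1\le w\le k$ and $T\ge1$ be integers. Consider $n$ fixed queries, at most $m$ of which have degree greater than $T$. Suppose that a decoder makes at most $w$ errors with probability at least $p>0$. Then, for every $0<\tau\le1/(17T)$ with $\tau<p/2$,
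\begin{equation}\label{eq:finite}
\Big(1-\frac{2\tau}{p}\Big)(k-n)\le w\log_2\Big(\frac{2e}{\tau}\log_2\frac{90k}{pw}\Big)+\frac{2\tau m}{p}+\log_2\frac2p .
\end{equation}}
\end{proposition}
Both statements are proved in Section~\ref{sec:pf1}.

Fano's argument pays about $\log_2(k/w)$ bits to locate each error. We pay only $\log_2(1/\tau)$ bits per error, to learn a random set of density about $\tau$ that contains all the errors. The main task is to show that few label vectors remain possible after this step. Note that a query of large degree contributes only $O(\tau)$ to~\eqref{eq:finite}, rather than a whole bit. There are $O(k\bard/T)$ such queries and $\tau$ is about $1/T$, so together they contribute $O(k\bard/T^2)$. This is $O(\delta k)$ at $T=\sqrt{\bard/\delta}$, which explains the middle term of $\Lambda$.

\subsection{Sufficient Conditions}

The bound of Theorem~\ref{thm:nec} is attained in both response models.

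\begin{theorem}\label{thm:fixed}
{\it Fix $\epsilon>0$. Let $\delta\to0$, $\delta k\ge(\log k)^2$, $\bard\ge1+\epsilon$ and $D\ge3$. Then there are deterministic $(\bard,D)$-designs with $P_e\to0$ and
\begin{equation}\label{eq:suff}
n\le k-(1-o(1))\,\delta k\log_2\Lambda .
\end{equation}}
\end{theorem}
The proof is in Section~\ref{sec:pf2}. By Proposition~\ref{prop:base}, the condition $D\ge3$ cannot be weakened.

\begin{theorem}\label{thm:iid}
{\it Fix $\epsilon>0$. Let $\delta\to0$, $\delta k\ge(\log k)^2$, $\bard\ge(1+\epsilon)\log(1/\delta)$ and $D\ge24\log(1/\delta)$. Then there are $(\bard,D)$-designs with i.i.d.\ queries that have $P_e\to0$ and satisfy~\eqref{eq:suff}.}
\end{theorem}
The proof is in Section~\ref{sec:pf3}. Up to the factor $1+\epsilon$, the condition on $\bard$ is the point at which the bound $k\log(1/\delta)/\bard$ of~\cite{CLKH} drops below $k$.

Since $\HB(\delta)=(1+o(1))\delta\log_2(1/\delta)$, the three theorems give the following.

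\begin{corollary}\label{cor}
{\it Fix $\epsilon>0$, and let $\delta\to0$ and $\delta k\ge(\log k)^2$.
\begin{enumerate}
\item Let $D=k$ and $\bard=\delta^{-\theta+o(1)}$ for a fixed $\theta\in[0,1]$. Assume that $\bard\ge1+\epsilon$ if all queries are answered, and that $\bard\ge(1+\epsilon)\log(1/\delta)$ if the queries are i.i.d. Then the sample complexity of almost exact recovery is
\[
k\Big(1-\Big(\frac{1+\theta}{2}+o(1)\Big)\HB(\delta)\Big).
\]
\item If all queries are answered and $\bard=D\ge3$ is a constant, then the sample complexity is
\[
k-(1+o(1))\,\delta k\log_2\log(1/\delta).
\]
\end{enumerate}}
\end{corollary}

\begin{remark}
The designs for the first part of Corollary~\ref{cor} can be decoded in polynomial time, by Gaussian elimination and Hamming encoding. For small $D$, including the second part, our decoder uses exhaustive search on sets of $\delta^{-o(1)}$ variables, and we make no claim about its efficiency.
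\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:base}: Designs with a Bounded Saving per Error}\label{sec:pf0}

Fix a realization of the design with $P_e<1/2$, and let $w=\lfloor\delta k\rfloor\ge1$.

Given the answers to parity queries, $\bx$ is uniform on an affine space of dimension at least $k-n$. Hence some $k-n$ coordinates are independent fair bits given the answers. If $k-n\ge2w+1$, then with probability at least $1/2$ more than $w$ of them are estimated wrongly. This proves the first part.

For the second part, suppose that $k-n\ge8cw$. Then we can choose $8w$ components that each have more variables than queries. A successful decoder gets all variables right in some $7w$ of them. Fix $7w$ such components, and condition on the variables outside them. The remaining variables outnumber the queries that depend on them by at least $7w$, so they are all estimated correctly with probability at most $2^{-7w}$. Therefore $1-P_e\le\binom{8w}{w}2^{-7w}\le(8e/128)^w<1/2$, a contradiction.

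\subsection{Proof of Theorem~\ref{thm:nec}: Necessary Conditions for Arbitrary Queries}\label{sec:pf1}

Let $g=(g_1,g_2,\dots)$ be a finite list of queries, where $g_j$ depends on a set $S_j$ of size at most $T$. Fix $x\in\{0,1\}^k$ and sets $v\subseteq Z\subseteq[k]$ and $F\subseteq[k]$. We need to count the sets $u\subseteq F\setminus Z$ with $g(x\oplus v\oplus u)=g(x)$. To do so we use a procedure that inspects coordinates of an unknown set $u\subseteq F\setminus Z$.

The procedure maintains a set $V$ of known flips and a set $R$ of uninspected coordinates. Initially $V=v$ and $R=F\setminus Z$. Call an index $j$ \emph{unstable} if
\begin{equation}\label{eq:unstable}
g_j(x\oplus a\oplus V)\ne g_j(x\oplus a)\quad\text{for some }a\subseteq R.
\end{equation}
The following round is repeated.
\begin{enumerate}
\item If no index is unstable, stop. Otherwise let $j$ be the least unstable index, and put $B=S_j\cap R$. If $B$ is empty, stop.
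\item Inspect the coordinates of $u$ in $B$, in increasing order. Replace $V$ by $V\cup(u\cap B)$ and $R$ by $R\setminus B$.
\end{enumerate}
Let $L_{Z,v}(x,F)$ be the largest number of inspected coordinates over all $u\subseteq F\setminus Z$. A \emph{$\tau$-random set} contains each element of $[k]$ independently with probability $\tau$.

\begin{lemma}\label{lem:switch}
{\it The procedure has the following properties.
\begin{enumerate}
\item If $g(x\oplus v\oplus u)=g(x)$, then the final set $R$ satisfies $g(x\oplus(u\cap R))=g(x)$.
\item Fix $Z$ and $v$. Let $x$ be uniform, and let $F$ be an independent $\tau$-random set with $0<\tau\le1/(17T)$. Then $\Pr(L_{Z,v}(x,F)=t)\le2^{-t}$ for every integer $t\ge1$.
\end{enumerate}}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:switch}.
\end{IEEEproof}
The bound in the second part depends neither on the number of queries nor on $|v|$. This will let us take a union bound over all error sets.

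\begin{IEEEproof}[Proof of Proposition~\ref{prop:finite}]
Let $f$ be the list of all $n$ queries, and let $g$ be the sublist of those with degree at most $T$. Write $Z(x)=x\oplus\hat\bx(f(x))$ for the error set of $x$, and put $G=\{x:|Z(x)|\le w\}$. Then $|G|\ge p2^k$.

Call a fiber $K$ of the map $g$ \emph{dense} if $|G\cap K|\ge(p/2)|K|$. Let $\cA$ be the set of points of $G$ that lie in dense fibers. The other fibers contain at most $(p/2)2^k$ points of $G$, so $|\cA|\ge(p/2)2^k$. Let $X$ be uniform on $\cA$ and let $Y=f(X)$. Since $H(Y)\le n$,
\begin{equation}\label{eq:Hlow}
H(X|Y)\ge k-n-\log_2(2/p).
\end{equation}
We bound $H(X|Y)$ from above in four steps.

{\bf Step 1: hiding the errors in a random set.}
Let $F$ be a $\tau$-random set independent of $X$, and put $W=Z(X)\cup F$. Given $X=x$, the law of $W$ has density $\tau^{-|Z(x)|}\le\tau^{-w}$ on its support, relative to the law of $F$. Hence $I(X;W)\le w\log_2(1/\tau)$. Since $Y$ is a function of $X$, we also have $I(X;W|Y)\le I(X;W)$. Given $(Y,W)$, the vector $X$ lies in the list
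\[
\cL=\{x'\in\cA:\ f(x')=Y,\ Z(x')\subseteq W\}.
\]
It follows that
\begin{equation}\label{eq:step1}
H(X|Y)\le w\log_2(1/\tau)+\E\log_2|\cL|.
\end{equation}

{\bf Step 2: counting the list.}
Define
\[
L(x,F)=\max_{|Z|\le w,\ v\subseteq Z}L_{Z,v}(x,F),\qquad
N(x,F)=\big|\{a\subseteq F:\ g(x\oplus a)=g(x)\}\big|.
\]
Fix $X=x$ and $F$, and write $Z=Z(x)$ and $L=L(x,F)$. Every $x'\in\cL$ has the same estimate as $x$. Therefore $x'=x\oplus v\oplus u$, where
\[
v=Z\setminus Z(x')\subseteq Z,\qquad u=Z(x')\setminus Z\subseteq F\setminus Z,\qquad |u|\le w.
\]
There are at most $2^w$ choices of $v$. Given $v$, run the procedure on $u$, record the inspected bits in order, and pad the record with zeros to length $L$. The procedure is deterministic and decides by itself when to stop. So the padded record determines the final set $R$ and the set $u\setminus R$. The record has at most $w$ ones, so the number of possible records is at most
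\[
\sum_{i\le w}\binom{L}{i}\le\binom{L+w}{w}\le\big(e(1+L/w)\big)^w .
\]
Finally, $g(x')=g(x)$, so the first part of Lemma~\ref{lem:switch} leaves at most $N(x,F)$ choices for $u\cap R$. Thus
\begin{equation}\label{eq:step2}
|\cL|\le\big(2e(1+L(X,F)/w)\big)^w\,N(X,F).
\end{equation}

{\bf Step 3: bounding $L$.}
There are at most $(2ek/w)^w$ pairs $(Z,v)$ in the definition of $L$. The law of $X$ has density at most $2/p$ relative to the uniform law. The second part of Lemma~\ref{lem:switch} therefore gives
\[
\Pr(L(X,F)\ge t)\le2^{t_0-t},\qquad t_0=w\log_2(2ek/w)+\log_2(4/p).
\]
Hence $\E L(X,F)\le\sum_{t\ge1}\min\{1,2^{t_0-t}\}=\lfloor t_0\rfloor+2^{t_0-\lfloor t_0\rfloor}\le t_0+1$. Since $w\ge1$ and $32e<90$,
\begin{equation}\label{eq:step3}
1+\frac{\E L(X,F)}{w}\le1+\log_2\frac{2ek}{w}+\log_2\frac8p\le\log_2\frac{90k}{pw}.
\end{equation}

{\bf Step 4: bounding $N$.}
Let $X'$ be uniform on a fiber $K$ of $g$. For a fixed set $F$, given its coordinates outside $F$, the vector $X'$ is uniform on a set of $N(X',F)$ points. By the chain rule,
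\[
\E\log_2N(X',F)=H(X'_F\,|\,X'_{[k]\setminus F})\le\sum_{i\in F}H(X'_i\,|\,X'_1,\dots,X'_{i-1}).
\]
Over a $\tau$-random $F$, the right side has mean $\tau H(X')=\tau\log_2|K|$.

Now let $K$ be dense. Given $X\in K$, the law of $X$ has density at most $2/p$ relative to that of $X'$. As $\log_2N\ge0$, we obtain
\[
\E[\log_2N(X,F)\mid X\in K]\le\frac{2\tau}{p}\log_2|K|\le\frac{2\tau}{p}\Big(\log_2|\cA\cap K|+\log_2\frac2p\Big).
\]
The mean of $\log_2|\cA\cap K|$ over the fiber $K$ that contains $X$ is $H(X|g(X))$. This is at most $H(X|Y)+m$, because $Y$ consists of $g(X)$ and at most $m$ further bits. Hence
\begin{equation}\label{eq:step4}
\E\log_2N(X,F)\le\frac{2\tau}{p}\Big(H(X|Y)+m+\log_2\frac2p\Big).
\end{equation}

Combining~\eqref{eq:step1}--\eqref{eq:step4} with Jensen's inequality gives
\[
\Big(1-\frac{2\tau}{p}\Big)H(X|Y)\le w\log_2\Big(\frac{2e}{\tau}\log_2\frac{90k}{pw}\Big)+\frac{2\tau}{p}\Big(m+\log_2\frac2p\Big).
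\]
Substituting~\eqref{eq:Hlow} yields~\eqref{eq:finite}.
\end{IEEEproof}

We now deduce Theorem~\ref{thm:nec}. We may assume that $n\le k$ and that $1-P_e\ge2p$ for a constant $p>0$. By Markov's inequality, $\sum_j|S_j|>k\bard/p$ with probability at most $p$. So some realization of the design has $\sum_j|S_j|\le k\bard/p$ and succeeds with probability at least $p$. For large $k$ we can apply Proposition~\ref{prop:finite} to it with
\[
w=\lfloor\delta k\rfloor\ge\frac{\delta k}{2},\qquad T=\min\Big\{D,\Big\lceil\sqrt{\bard/\delta}\,\Big\rceil\Big\},\qquad\tau=\frac{1}{17\,T\log\ell}.
\]
If $T=D$, we can take $m=0$. Otherwise we can take $m\le k\bard/(pT)$, and then $\tau m\le k\bard/(pT^2)\le\delta k/p$. In both cases~\eqref{eq:finite} gives
\[
(1-o(1))(k-n)\le\delta k\big(\log_2(T\ell)+\log_2\log\ell+O(1)\big)=(1+o(1))\,\delta k\log_2(T\ell).
\]
We have $T\ell\le D\ell$. Since $\bard\ge1$ and $\log\ell=o(\ell)$, we also have $\log(T\ell)\le(1+o(1))\log\sqrt{\bard/\delta}$. This accounts for the first two terms of $\Lambda$. For the third, each of the at most $2^n$ estimates is within distance $w$ of at most $(ek/w)^w$ vectors. Thus $p2^k\le2^n(ek/w)^w$, and so $k-n\le(1+o(1))\delta k\log_2(1/\delta)$. This proves Theorem~\ref{thm:nec}.

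\subsection{Proof of Theorem~\ref{thm:fixed}: Sufficient Conditions When All Queries Are Answered}\label{sec:pf2}

In this subsection and the next, $\delta\to0$, $\delta k\ge(\log k)^2$, and $k$ is large. In particular $\ell\le\log k$ and $\delta k\ge\ell^2$. Put $\gamma=1/\log\ell$.

We build designs with an extra property that will be needed for Theorem~\ref{thm:iid}. A deterministic design $f$ with $k'$ queries is \emph{robust} if it has a decoder $\psi:\{0,1\}^{k'}\to\{0,1\}^k$ such that
\begin{itemize}
\item $|\bx\oplus\psi(f(\bx))|\le(1-\gamma)\delta k$ with probability $1-o(1)$, and
\item changing one bit of any input of $\psi$ changes at most $\delta^{-o(1)}$ bits of its output.
\end{itemize}

Both constructions use the Hamming code of length $b=2^s-1$, where $s\ge1$. Its coordinates are indexed by the nonzero vectors of $\mathbb{F}_2^s$, and its codewords are the sets of coordinates that sum to zero. It has dimension $b-s$, and every word $z$ is within distance one of exactly one codeword $c(z)$. For $s=1$ the code is $\{0\}$.

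The code has a basis of words of weight three. Indeed, for each index $\xi$ of weight at least two, choose a unit vector $\xi'$ in its support and take the codeword $\{\xi,\xi',\xi\oplus\xi'\}$. These $b-s$ words are independent, since in each of them $\xi$ is the unique index of largest weight.

\begin{lemma}\label{lem:A}
{\it If $b=2^s-1\le1/\delta$, there is a robust design with $k'=k-s\lfloor(1-\gamma)\delta k\rfloor$ queries, maximum degree at most $b$, and difficulty at most $1+2\delta b^2$.}
\end{lemma}
\begin{IEEEproof}
Take $\lfloor(1-\gamma)\delta k\rfloor$ disjoint blocks of $b$ variables. For each block $z$, ask for the $b-s$ coefficients of $c(z)$ in the basis above. Ask for every other variable directly. The decoder returns $c(z)$ on each block, so it makes at most one error per block. Changing one answer changes at most three output bits. The degrees sum to at most $k'+\delta kb^2$, and $k'\ge k/2$ because $\delta s\to0$.
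\end{IEEEproof}

The next construction makes the position of an error range over many more variables than any one query can see.

\begin{lemma}\label{lem:B}
{\it If $b=2^s-1\le\exp((\log\ell)^2)$, there is a robust design with
\[
k'=k-(1+o(1))\,\delta k\log_2(b\ell)
\]
queries and maximum degree at most $2b+1$, in which all but $\delta^{1-o(1)}k$ queries have degree one. Its difficulty is $1+o(1)$.}
\end{lemma}
\begin{IEEEproof}
Put $r=\lfloor\ell/(\log\ell)^3\rfloor$. Then $r\to\infty$ and $rs=o(\ell)$.

{\bf Step 1: local functions whose fibers are large balls.}
A \emph{group} consists of $r$ blocks $z_1,\dots,z_r$ of $b$ variables each. For distinct $i,j\in[r]$, define the $b$-bit string
\[
\phi_{ij}=\begin{cases}c(z_i)&\text{if $z_j$ is a codeword},\\ z_i&\text{otherwise}.\end{cases}
\]
Each of its bits depends on at most $2b$ variables. For $b=1$, we simply have $\phi_{ij}=z_iz_j$.

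Call the group \emph{quiet} if at most one of its blocks is not a codeword. This has probability $q=(1+rb)2^{-rs}$. In a quiet group, $\phi_{ij}=c(z_i)$ for all $i\ne j$. So the $1+rb$ configurations within distance one of a given tuple of codewords share the same value of $\phi=(\phi_{ij})$.

If the group is not quiet, then each $z_i$ occurs among the strings $\phi_{ij}$, $j\ne i$, and in particular some $\phi_{ij}$ is not a codeword. So $\phi$ determines whether the group is quiet. Estimate $z_i$ by the non-codeword among the $\phi_{ij}$ if there is one, and by their common value otherwise. This estimate makes at most one error in a quiet group and none in any other group.

{\bf Step 2: hashing.}
Take $M=\lceil\ell^{3/2}/q\rceil$ disjoint groups, and put $\mu=Mq=(1+o(1))\ell^{3/2}$. Let $\Phi\in\{0,1\}^P$, with $P=Mr(r-1)b$, be the concatenation of their values of $\phi$. Call an attainable value of $\Phi$ \emph{typical} if its number of quiet groups lies in $[(1-\gamma)\mu,(1+\gamma)\mu]$. By the Chernoff bound, $\Phi$ is atypical with probability at most $2e^{-\gamma^2\mu/3}\le\delta$. Define
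\[
\sigma=\big\lfloor(1-\gamma)\mu\log_2(1+rb)-\log_2(1/\delta)\big\rfloor,\qquad h=Mrb-\sigma .
\]
Since $\mu/\ell\to\infty$ and $\log r=(1+o(1))\log\ell$,
\begin{equation}\label{eq:sigma}
\sigma=(1+o(1))\,\mu\log_2(b\ell).
\end{equation}
Each typical value has at least $(1+rb)^{(1-\gamma)\mu}\ge2^\sigma/\delta$ preimages among the $2^{Mrb}$ configurations. Hence there are at most $\delta2^h$ typical values; in particular $h\ge1$.

A uniformly random $h\times P$ binary matrix maps two given distinct vectors to the same image with probability $2^{-h}$. By a union bound and averaging, there is a fixed matrix $C$ with the following property: with probability at least $1-2\delta$, the vector $\Phi$ is the only typical value with image $C\Phi$.

{\bf Step 3: asking for the hash with small queries.}
Take $P+h(P-1)$ further coordinates of $\bx$, and name them $\alpha_j$ for $j\in[P]$ and $\beta_{i,j}$ for $i\in[h]$, $j\in[P-1]$. Set $\beta_{i,0}=\beta_{i,P}=0$. Together with the $M$ groups, these variables form a \emph{unit}. The queries of the unit are
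\begin{align}
&\alpha_j\oplus\Phi_j, && j\in[P],\label{eq:q1}\\
&\beta_{i,j-1}\oplus\beta_{i,j}\oplus C_{ij}\alpha_j, && i\in[h],\ j\in[P].\label{eq:q2}
\end{align}
Their degrees are at most $2b+1$. The unit has $\nu=Mrb+P+h(P-1)$ variables and $P+hP=\nu-\sigma$ queries. Each of $b$, $r$, $\mu$ and $1/q\le2^{rs}$ is at most $\delta^{-o(1)}$, so $\nu=\delta^{-o(1)}$.

Summing the answers~\eqref{eq:q2} over $j$ gives $C\alpha$. Applying $C$ to the answers~\eqref{eq:q1} gives $C\alpha\oplus C\Phi$. So the decoder knows $C\Phi$. It looks for a unique typical value with this image, and outputs zeros on the unit if there is no such value. With probability at least $1-2\delta$ it finds the true $\Phi$, and we then call the unit \emph{successful}. In that case~\eqref{eq:q1} gives $\alpha$ exactly, \eqref{eq:q2} gives $\beta$ exactly, and Step~1 gives the groups with at most $(1+\gamma)\mu$ errors.

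{\bf Step 4: the whole design.}
Take $U=\lfloor(1-3\gamma)\delta k/\mu\rfloor$ disjoint units. They use $U\nu\le\delta^{1-o(1)}k\le k$ variables. Ask for every other variable directly. Since $\delta k\ge\ell^2$, we have $U\mu=(1-o(1))\delta k$. By~\eqref{eq:sigma}, $k'=k-U\sigma$ has the stated value. At most $U\nu$ queries have degree other than one, and $2b+1\le\delta^{-o(1)}$, so the difficulty is $1+o(1)$.

The successful units contain at most $U(1+\gamma)\mu\le(1-2\gamma)\delta k$ errors. The expected number of variables in the other units is at most $2\delta U\nu=o(\gamma\delta k)$. By Markov's inequality, there are at most $(1-\gamma)\delta k$ errors with probability $1-o(1)$. Units are decoded separately, so changing one answer changes at most $\nu$ output bits. The design is therefore robust.
\end{IEEEproof}

To prove Theorem~\ref{thm:fixed}, we distinguish two cases.

{\bf Case 1:} $D>\exp((\log\ell)^2)$. Then $\Lambda\ge\exp((\log\ell)^2)$, so $\log\ell=o(\log\Lambda)$. Let $b=2^s-1$ be as large as possible subject to $b\le\Lambda/\ell^3$. Then
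\begin{equation}\label{eq:bchoice}
s=(1-o(1))\log_2\Lambda,\qquad b\le1/\delta,\qquad b\le D/\ell^2,\qquad\delta b^2\le\bard/\ell^6 .
\end{equation}
The design of Lemma~\ref{lem:A} satisfies~\eqref{eq:suff}. Its maximum degree is at most $D$, and its difficulty is at most $1+2\bard/\ell^6\le\bard$.

{\bf Case 2:} $3\le D\le\exp((\log\ell)^2)$. Let $b=2^s-1$ be as large as possible subject to $2b+1\le D$. Then $b=\Theta(D)$, so $\log(b\ell)\ge(1-o(1))\log\Lambda$. The design of Lemma~\ref{lem:B} satisfies~\eqref{eq:suff}, and its difficulty is $1+o(1)\le\bard$. This proves Theorem~\ref{thm:fixed}.

\subsection{Proof of Theorem~\ref{thm:iid}: Sufficient Conditions for I.I.D.\ Queries}\label{sec:pf3}

We may assume that $\epsilon\le1$. Put $\lambda=(1+\epsilon/2)\ell$, so that $8\lambda\le12\ell$. Each query will be the sum of about $\lambda$ randomly selected queries of a robust design. The next lemma shows that this costs only $O(\delta k)$ additional answers.

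\begin{lemma}\label{lem:LT}
{\it Let $k/2\le k'\le k$. Let $A$ be a binary matrix with $k'$ columns and $n=k'+\lceil4\delta k\rceil$ i.i.d.\ rows. Suppose that the law of a row is within total variation distance $\delta^3$ of the law of $k'$ independent Bernoulli$(\lambda/k')$ bits. Then, with probability $1-o(1)$, every vector in the kernel of $A$ over $\mathbb{F}_2$ has weight less than $\delta^{1+\epsilon/8}k$.}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:LT}.
\end{IEEEproof}

We first choose a robust design $f=(f_1,\dots,f_{k'})$. In Case~1 above, take the design of Lemma~\ref{lem:A} with $b$ as in~\eqref{eq:bchoice}. In Case~2, take the design of Lemma~\ref{lem:B} with $b$ as large as possible subject to $2b+1\le D/6$. In both cases
\[
k/2\le k'\le k-(1-o(1))\,\delta k\log_2\Lambda .
\]
To generate one query, select each index $j\in[k']$ independently with probability $\lambda/k'$. If the degrees of the selected $f_j$ sum to more than $D$, replace the selection by the empty set. The query is the sum modulo two of the selected $f_j$.

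Every query then has degree at most $D$. The expected degree is at most $\lambda$ times the difficulty of $f$. This is at most $\lambda(1+2\bard/\ell^6)$ in Case~1 and $\lambda(1+o(1))$ in Case~2. Both are at most $\bard$, because $\bard\ge(1+\epsilon)\ell$.

We next bound the probability that a selection is replaced. More than $8\lambda$ indices are selected with probability at most $(e/8)^{8\lambda}\le\delta^8$. Suppose that this does not happen. In Case~1 the degrees then sum to at most $8\lambda b\le12D/\ell\le D$. In Case~2, four or more queries of degree greater than one are selected with probability at most $(\lambda\delta^{1-o(1)})^4=\delta^{4-o(1)}$. Outside this further event, the degrees sum to at most $8\lambda+3(D/6)\le12\ell+D/2\le D$. In both cases, a selection is replaced with probability at most $\delta^3$.

Generate $n=k'+\lceil4\delta k\rceil$ queries independently. Their answers form the vector $Af(\bx)$, where the rows of $A$ are the selections, and Lemma~\ref{lem:LT} applies to $A$. The decoder finds any $z$ with $Az=Af(\bx)$ and returns $\psi(z)$. With probability $1-o(1)$ we have $|z\oplus f(\bx)|<\delta^{1+\epsilon/8}k$. By robustness, with probability $1-o(1)$ the number of errors is at most
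\[
(1-\gamma)\delta k+\delta^{-o(1)}\delta^{1+\epsilon/8}k\le\delta k .
\]
Finally, $\Lambda\to\infty$, so $\lceil4\delta k\rceil=o(\delta k\log_2\Lambda)$ and $n$ satisfies~\eqref{eq:suff}. This proves Theorem~\ref{thm:iid}.

\section{Conclusions}\label{sec:con}

For uniform labels and noiseless nonadaptive Boolean queries, in the ranges covered by Theorems~\ref{thm:fixed} and~\ref{thm:iid}, each permitted error saves $(1+o(1))\log_2\Lambda$ queries. In particular, at difficulty $(1+\epsilon)\log(1/\delta)$, the sample complexity of~\cite{CLKH} can be lowered to $k(1-(\frac12+o(1))\HB(\delta))$, and no choice of Boolean queries improves the coefficient $\frac12$.

Several questions remain. The encoding argument for Lemma~\ref{lem:switch} evaluates the same queries at different label vectors, so it does not apply when queries depend on earlier answers. We do not know whether adaptivity changes $\Lambda$. It would also be useful to attain the saving for constant $D$ with a fast decoder, and to find the corresponding trade-off when larger queries are answered less reliably.

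\appendices

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

\emph{First part.}
At every stage of the procedure, $V\oplus(u\cap R)=v\oplus u$. By assumption, therefore,
\begin{equation}\label{eq:inv}
g(x\oplus(u\cap R)\oplus V)=g(x).
\end{equation}
If $S_j\cap R=\emptyset$, then flips inside $R$ do not affect $g_j$. In that case~\eqref{eq:inv} shows that both sides of~\eqref{eq:unstable} equal $g_j(x)$, so $j$ is not unstable. Hence the procedure can stop only when no index is unstable. At that point we may take $a=u\cap R$, which gives
\[
g(x\oplus(u\cap R))=g(x\oplus(u\cap R)\oplus V)=g(x).
\]

\emph{Second part.}
For each pair $(x,F)$ with $L_{Z,v}(x,F)=t$, choose a set $u$ on which exactly $t$ coordinates are inspected. Suppose that the inspections take place in rounds $1,\dots,J$. Let $V_i$ and $R_i$ be the values of $V$ and $R$ at the start of round $i$, let $j_i$ be the index chosen in that round, and let $B_i=S_{j_i}\cap R_i$. The sets $B_i$ are nonempty and disjoint, and their sizes sum to $t$. Since $j_i$ is unstable and $g_{j_i}$ depends only on $S_{j_i}$, we can choose $a_i\subseteq B_i$ with
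\begin{equation}\label{eq:witness}
g_{j_i}(x\oplus a_i\oplus V_i)\ne g_{j_i}(x\oplus a_i).
\end{equation}
Encode $(x,F)$ by the pair
\[
x^*=x\oplus a_1\oplus\dots\oplus a_J,\qquad F^*=F\setminus(B_1\cup\dots\cup B_J),
\]
together with an advice string. The advice has one entry for each inspected coordinate, in the order of inspection. The entry for a coordinate of $B_i$ gives its position within $S_{j_i}$ and three bits: whether it is in $a_i$, whether it is in $u$, and whether it is the last element of $B_i$. There are at most $(8T)^t$ advice strings.

We claim that this encoding is injective. Put $x^{(i)}=x\oplus a_i\oplus\dots\oplus a_J$. We know $x^{(1)}=x^*$ and $V_1=v$. Suppose that $x^{(i)}$ and $V_i$ are known. Then $j_i$ is the least index $j$ such that
\[
g_j(x^{(i)}\oplus V_i)\ne g_j(x^{(i)}).
\]
Indeed, no smaller index has this property, because $a_i\cup\dots\cup a_J\subseteq R_i$ and no smaller index is unstable in round $i$. The index $j_i$ has it by~\eqref{eq:witness}, because $a_{i+1},\dots,a_J$ lie in $R_i\setminus B_i$, which is disjoint from $S_{j_i}$. Once $j_i$ is known, the advice gives $B_i$, $a_i$ and $u\cap B_i$, and hence $x^{(i+1)}$ and $V_{i+1}$. When the advice is used up, we have recovered $x=x^{(J+1)}$ and $F=F^*\cup B_1\cup\dots\cup B_J$. This proves the claim.

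The probability of the outcome $(x,F)$ is $(\tau/(1-\tau))^t$ times that of the outcome $(x^*,F^*)$. Each pair $(x^*,F^*)$ arises from at most $(8T)^t$ pairs $(x,F)$. Since $\tau/(1-\tau)\le1/(16T)$, we conclude that
\[
\Pr(L_{Z,v}(x,F)=t)\le\Big(\frac{8T\tau}{1-\tau}\Big)^t\le2^{-t}.
\]

\section{Proof of Lemma~\ref{lem:LT}}\label{app:LT}

We use a union bound over kernel vectors, as in the analysis of maximum likelihood decoding in~\cite{CLKH}. Consider an integer weight $t\ge\delta^{1+\epsilon/8}k$, and put $y=\lambda t/k'$. Then $y\ge\delta^{9/8}$, so $\delta^3\le y^2$. For large $k$ we have $2\lambda\le k'$. A row is orthogonal to a given vector of weight $t$ with probability at most
\[
\frac{1+(1-2\lambda/k')^t}{2}+\delta^3\le\frac{1+e^{-2y}}{2}+\delta^3=:p_t .
\]
It suffices to show that $\sum_t\binom{k'}{t}p_t^n\to0$, where the sum is over these weights. We split it into three ranges.

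\begin{enumerate}
\item Suppose that $y\le\epsilon/16$. Then $p_t\le1-y+2y^2\le e^{-(1-\epsilon/8)y}$. Since $n\ge k'$ and $(1-\epsilon/8)(1+\epsilon/2)\ge1+\epsilon/4$, we get $p_t^n\le\delta^{(1+\epsilon/4)t}$. Also $\binom{k'}{t}\le(ek/t)^t\le(e\delta^{-1-\epsilon/8})^t$. This range contributes at most $\sum_{t\ge1}(e\delta^{\epsilon/8})^t=o(1)$.

\item Suppose that $y>\epsilon/16$ and $t\le k'/(2+\epsilon)$. If $t\le k'/\sqrt\lambda$, then $\binom{k'}{t}=e^{o(k)}$, while $p_t$ is bounded away from one. If $t>k'/\sqrt\lambda$, then $y>\sqrt\lambda$ and $p_t\le\frac12+o(1)$, while $\binom{k'}{t}\le2^{k'\HB(1/(2+\epsilon))}$ and $\HB(1/(2+\epsilon))<1$. In both cases the term is $e^{-\Omega(k)}$, uniformly in $t$. This range contributes $o(1)$.

\item Suppose that $t>k'/(2+\epsilon)$. Then $2y>\ell$, so $p_t\le(1+2\delta)/2$. This range contributes at most
\[
2^{k'-n}e^{2\delta n}\le16^{-\delta k}e^{(2+o(1))\delta k},
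\]
which tends to zero because $e^2<16$ and $\delta k\to\infty$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{CLKH} H.~W. Chung, J.~O. Lee, D.~Kim, and A.~O. Hero, ``Parity queries for binary classification,'' arXiv:1809.00901.

\bibitem{Luby} M.~Luby, ``LT codes,'' in \emph{Proc. 43rd IEEE Symp. Foundations of Computer Science}, 2002.

\bibitem{Raptor} A.~Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{KC} D.~Kim and H.~W. Chung, ``Binary classification with XOR queries: Fundamental limits and an efficient algorithm,'' arXiv:2001.11775.

\bibitem{PMP} J.~C.-J. Pang, H.~Mahdavifar, and S.~S. Pradhan, ``Coding for crowdsourced classification with XOR queries,'' arXiv:1906.10637.

\bibitem{Massey} J.~L. Massey, ``Joint source and channel coding,'' in \emph{Communication Systems and Random Process Theory}, J.~K. Skwirzynski, Ed. Sijthoff and Noordhoff, 1978.

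\bibitem{MM} A.~Montanari and E.~Mossel, ``Smooth compression, Gallager bound and nonlinear sparse-graph codes,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2008.

\bibitem{MP} A.~Mazumdar and S.~Pal, ``Semisupervised clustering by queries and locally encodable source coding,'' arXiv:1904.00507.

\bibitem{MCW} A.~Mazumdar, V.~Chandar, and G.~W. Wornell, ``Update-efficiency and local repairability limits for capacity approaching codes,'' arXiv:1305.3224.

\bibitem{Shannon} C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part~4, 1959.

\bibitem{Hastad} J.~H{\aa}stad, ``Almost optimal lower bounds for small depth circuits,'' in \emph{Proc. 18th ACM Symp. Theory of Computing}, 1986.

\bibitem{Razborov} A.~A. Razborov, ``Bounded arithmetic and lower bounds in Boolean complexity,'' in \emph{Feasible Mathematics II}. Birkh\"auser, 1995.

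\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, no.~3, 2021.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, no.~2, 2021.

\bibitem{MNSZ} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment proof of the spread lemma,'' preprint, 2022.

\bibitem{AIK} B.~Applebaum, Y.~Ishai, and E.~Kushilevitz, ``Cryptography in $\mathrm{NC}^0$,'' \emph{SIAM J. Comput.}, vol.~36, no.~4, 2006.

\end{thebibliography}

\end{document}
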